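# Why Sign? Classifying Noise-Resilient Compression in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign compression has no threshold to tune and tolerates symmetric gradient noise with arbitrarily heavy tails. We ask which other compressors share these two properties. For deterministic scale-free compression at the agents, the answer is exactly the gradients of norms. Every other compressor already fails under Gaussian noise on a convex quadratic, with an error floor that survives small learning rates and any number of agents. One such compressor is Top-$k$ of the normalized gradient, which has been suggested as a remedy for heavy tails. We then let the server compress its broadcast as well, assuming that at least one of the two compressors is resilient on its own. Up to a linear change of coordinates and tie-breaking, a single method is then resilient for every number of agents: SignSGD with majority vote. All results concern the discrete algorithms and hold in every dimension.

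## 1 Introduction

A compressor in distributed training does more than save bandwidth: it also determines how gradient noise enters the dynamics. Compagnoni et al. (2025a) made this precise with stochastic differential equations (SDEs). In their models, unbiased compression gives an asymptotic loss that is quadratic in the noise level and breaks down under infinite variance. Distributed SignSGD (DSignSGD) has a loss that is linear in the noise level, gains linearly from more agents, and converges even under Cauchy noise. They also report that Top-$k$ fails under heavy tails, while Top-$k$ on top of Normalized SGD looks promising, and they conclude that there is room for alternatives to sign.

We determine how much room there is. We retain the feature that makes sign free of hyperparameters, namely that its output does not depend on the scale of its input, and ask:

> *Which scale-free compressors converge under every symmetric noise? Is sign special among them?*

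The answer depends on who compresses. If only the agents do, sign belongs to a large family with one member for each norm. If the server compresses too, sign is the only member left.

**Contributions.**

1. We prove that a scale-free compressor at the agents is resilient if and only if it is the gradient of a norm. Correlated Gaussian noise detects every failure (Theorem 3.3).
2. We show that there is no intermediate behavior. With learning rate $\eta$, noise level $\sigma$ and $N$ agents, the asymptotic error is either $O(\eta\sigma/N)$ for every admissible noise, or at least of order $\sigma^2$ for some Gaussian noise (Theorem 3.4).
3. Our main result is that SignSGD with majority vote is the only resilient way to combine a resilient compressor with a second scale-free one (Theorem 3.5).
4. We apply these results to methods from the literature. Top-$k$ must come before normalization, and federated SignMuon fails for every matrix shape with at least two rows and two columns (Section 4).

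## 2 Related work

**Nonlinear SGD under symmetric noise.** The analysis of an update through its average alignment with the gradient, and the use of odd monotone nonlinearities against symmetric noise, go back to Polyak and Tsypkin (1973, 1979). Jakovetić et al. (2023) and Armacki et al. (2025) obtain rates for coordinate-wise and radial nonlinearities, the latter without moment assumptions. Compagnoni et al. (2025b) extend the SDE analysis of DSignSGD to $(L_0,L_1)$-smooth losses under coordinate-wise symmetric noise. These works give sufficient conditions. Our convergence proofs follow their pattern, and the new content lies in the converses.

**Norms and counterexamples.** Sign, normalization and Muon are steepest descent directions for different norms (Bernstein and Newhouse, 2024; Pethick et al., 2025). Individual biased compressors are known to fail under asymmetric noise or heterogeneous data (Karimireddy et al., 2019; Beznosikov et al., 2023). Closest to us, Smirnova and Kravatskiy (2026) show that three compositions of sign and Muon can ascend on explicit noiseless instances, and so are not steepest descent for any norm. We show that failing to be steepest descent is itself enough for non-convergence, even when every noiseless step descends.

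**Majority vote.** The method and its first guarantees under symmetric unimodal noise are due to Bernstein et al. (2018, 2019). Paz et al. (2026) prove that it has the best Byzantine robustness coefficient among deterministic rules with binary inputs and outputs. In our theorem, binary messages are a conclusion rather than an assumption. The result is similar in spirit to characterizations of the coordinate-wise median in social choice (Kim and Roush, 1984), though the hypotheses and proofs differ.

## 3 Formal Statements & Insights

This section states the results. The appendix contains all proofs.

**Assumptions and Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for a general norm on $\mathbb R^d$. The function $\operatorname{sign}$ acts coordinate-wise, with $\operatorname{sign}(0)=0$. The loss $f$ is $L$-smooth and bounded below, and $S_0:=f(x_0)-\inf f$.

At step $k$, agent $i$ observes $g_{i,k}=\nabla f(x_k)+Z_{i,k}$. The noise vectors are independent, and the law of $Z_{i,k}$ depends only on $i$. A law is **admissible** if it has an even, positive, $C^1$ density with integrable gradient. No moments are required, so every Student's t law with a positive definite scale matrix is admissible. "Gaussian noise" always means centered with positive definite covariance.

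**Definition 3.1 (Scale-free compressor).** A *scale-free compressor* is a bounded Borel map $\mathcal C:\mathbb R^d\to\mathbb R^d$, continuous outside a Lebesgue-null set, such that

1. $\mathcal C(ty)=\operatorname{sign}(t)\,\mathcal C(y)$ for all $t\in\mathbb R$ and $y\in\mathbb R^d$;
2. no $n\ne0$ satisfies $\langle n,\mathcal C(y)\rangle=0$ for almost every $y$.

It is a *norm gradient* if $\mathcal C=\nabla\|\cdot\|$ almost everywhere for some norm.

The second condition only excludes maps that discard a direction entirely. Sign is the gradient of the $\ell_1$ norm.

**Definition 3.2 (Resilient, trapped).** Fix a method and a number of agents.

1. The method is *resilient* if $\nabla f(x_k)\to0$ almost surely for all admissible noise laws, all $f$ and $x_0$, and all learning rates $\eta_k>0$ with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.
2. It is *trapped* under given noise laws if there are a unit vector $v$, a point $x_0$ and constants $r,c>0$ such that, on $f_v(x):=\frac12\langle v,x\rangle^2$ and for all learning rates,
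$$\mathbb P\big(|\nabla f_v(x_k)|\ge r\text{ for all }k\big)\ge1-c\sum_k\eta_k^2 .$$

A trapped method is not resilient. The loss $f_v$ is convex, $1$-smooth and satisfies the Polyak–Łojasiewicz condition with constant $1$.

### 3.1 Compression at the Agents

Replacing sign in DSignSGD by a general compressor gives

$$x_{k+1}=x_k-\frac{\eta_k}{N}\sum_{i=1}^N\mathcal C(g_{i,k}).\tag{1}$$

**Theorem 3.3.** *Let $\mathcal C$ be a scale-free compressor.*

1. *If $\mathcal C$ is a norm gradient, then (1) is resilient for every $N$.*
2. *Otherwise there is $\Sigma\succ0$ such that, for every $N$, method (1) is trapped when all agents have noise $\mathcal N(0,\Sigma)$.*

The next result quantifies the gap at a constant learning rate $\eta$. Let every agent have noise distributed as $\sigma Z$, and set

$$\mathcal E_K:=\frac1K\sum_{k<K}\mathbb E\min\big(|\nabla f(x_k)|^2,\ \sigma|\nabla f(x_k)|\big).$$

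**Theorem 3.4.** *Let $\mathcal C$ be a scale-free compressor.*

1. *If $\mathcal C$ is a norm gradient and $Z$ is admissible, there are $c,c'>0$, depending only on $\mathcal C$ and the law of $Z$, such that for $\eta\le c'\sigma/L$,*
$$\mathcal E_K\le c\,\sigma\left(\frac{S_0}{\eta K}+\frac{\eta L}{N}\right).$$
2. *If $\mathcal C$ is not a norm gradient, there are a Gaussian $Z$, a unit vector $v$, a constant $c>0$ and thresholds $\bar\eta_N>0$ such that on $f_v$, for all $N,\sigma,x_0$ and all $\eta\le\sigma\bar\eta_N$,*
$$\liminf_{K\to\infty}\mathcal E_K\ge c\,\sigma^2 .$$

**Observations:**

1. Linear dependence on $\sigma$ and linear speedup in $N$ hold for **every norm gradient**, as they do for DSignSGD.
2. The floor $c\sigma^2$ depends on neither $\eta$ nor $N$. **No scaling rule between these two can remove it.**
3. The failure is not caused by the flat directions of $f_v$. The proof finds $v$ with $\langle v,Jv\rangle<0$, where $J$ is the Jacobian at $0$ of $g\mapsto\mathbb E\,\mathcal C(g+Z)$. For the strongly convex quadratic with Hessian $P=vv^\top+\varepsilon I$ and small $\varepsilon$, we get $\operatorname{Tr}(JP)<0$. The minimizer is then a linearly unstable equilibrium of the drift.

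### 3.2 Compression at the Agents and the Server

Now the server applies a second compressor $\mathcal D$ before broadcasting:

$$x_{k+1}=x_k-\eta_k\,\mathcal D\Big(\frac1N\sum_{i=1}^N\mathcal C(g_{i,k})\Big).\tag{2}$$

Consider the pairs

$$\mathcal C(y)=B\operatorname{sign}(A^\top y),\qquad\mathcal D(s)=A\operatorname{sign}(B^{-1}s),\qquad A,B\text{ invertible}.\tag{3}$$

For these, the update direction is $A\operatorname{sign}\big(\sum_i\operatorname{sign}(A^\top g_{i,k})\big)$. This is SignSGD with majority vote in the coordinates $x=Ax'$. The matrix $B$ only relabels the messages.

**Theorem 3.5.** *Let $\mathcal C$ and $\mathcal D$ be scale-free compressors, at least one of which is a norm gradient.*

1. *If the pair is given by (3), then (2) is resilient for every $N$.*
2. *If it does not agree almost everywhere with any pair (3), there are a finite mixture $\pi$ of centered Gaussians and $N_0$ such that, for every $N\ge N_0$, method (2) is trapped when all agents have noise law $\pi$. For each such $N$, it is also trapped under some Gaussian noise with agent-dependent covariances.*

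**Observations:**

1. Neither finitely many messages nor coordinate-wise action is assumed. **Resilience forces both.**
2. If the agents use a norm gradient other than sign in some basis, **no scale-free compressor at the server** keeps the method resilient for large $N$.
3. In (1), the gradient of the $\ell_\infty$ norm is resilient with only $2d$ possible messages. In (2), resilience for large $N$ requires exactly $2^d$. Compressing the broadcast therefore raises the minimal uplink cost **from $\log_2(2d)$ bits to $d$ bits**.

The proof has three steps. For large $N$, the server sees a Gaussian vector whose mean and covariance can be controlled separately through the noise. Varying the mean shows that each extreme point $n$ of the agents' unit ball yields a hyperplane on which all the resulting Gaussian averages of $\langle n,\mathcal D\rangle$ vanish. Varying the covariance then forces $\langle n,\mathcal D(s)\rangle$ to be a multiple of $\operatorname{sign}\langle n,s\rangle$, which is possible for at most $d$ pairs $\pm n$.

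## 4 Heavy and Correlated Noise

By Theorem 3.3, a scale-free compressor that converges under all Gaussian noise also converges under Cauchy noise. Within this class, the test that matters is therefore the covariance of the noise and not the weight of its tails.

Let $\operatorname{Top}_k$ keep the $k$ entries of largest magnitude, with ties broken by index. Let $\operatorname{polar}(Y)=UV^\top$ for a reduced singular value decomposition $Y=U\Lambda V^\top$.

**Corollary 4.1.** *For $d\ge3$ and $1\le k<d$, the following table holds.*

| Agents' compressor | Resilient in (1) | Resilient in (2) for all $N$, for some scale-free $\mathcal D$ |
|---|---|---|
| $\operatorname{sign}(y)$ | yes | yes |
| $y/\lvert y\rvert$ | yes | no |
| $\operatorname{polar}(Y)$ | yes | no |
| $\operatorname{sign}(\operatorname{Top}_ky)$ | yes | no |
| $\operatorname{Top}_ky/\lvert\operatorname{Top}_ky\rvert$ | yes | no |

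*Moreover:*

1. *The compressor $\operatorname{Top}_k(y/|y|)$ is trapped in (1) under some Gaussian noise.*
2. *The pair $\mathcal C=\operatorname{sign}\circ\operatorname{polar}$, $\mathcal D=\operatorname{sign}$ falls under part 2 of Theorem 3.5 for every matrix shape with at least two rows and two columns.*

Item 1 concerns the modification of Top-$k$ suggested by Compagnoni et al. (2025a), read as normalization followed by sparsification. The last row of the table shows that exchanging the two operations repairs it.

Injected isotropic noise cannot reveal this defect. The $j$-th entry of $\operatorname{Top}_k(y/|y|)$ is odd and nondecreasing in $y_j$. Hence $g_j\,\mathbb E\,\mathcal C_j(g+Z)\ge0$ whenever the law of $Z$ is invariant under flipping coordinate $j$.

Item 2 is federated SignMuon without momentum. Smirnova and Kravatskiy (2026) give a noiseless $4\times4$ counterexample and report that this shape is minimal. With Gaussian noise, the method already fails at $2\times2$.

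Finally, a fixed threshold does not avoid the negative results.

**Proposition 4.2.** *Let $\mathcal C$ be bounded, odd and Borel. Suppose that $\mathcal C(ty)\to\mathcal C_\infty(y)$ as $t\to\infty$ for almost every $y$, where $\mathcal C_\infty$ is a scale-free compressor. If part 2 of Theorem 3.3 or of Theorem 3.5 applies to $\mathcal C_\infty$, then its conclusion also holds for $\mathcal C$.*

For example, norm clipping followed by Top-$k$ is not resilient in (1) for any fixed clipping level.

## 5 Conclusions

For scale-free compression at the agents, noise resilience is equivalent to being the gradient of a norm. The favorable properties of DSignSGD extend to this whole family and to nothing else. Once the server also compresses, the family collapses to SignSGD with majority vote.

**Future work.** We do not know whether Theorem 3.5 holds when neither compressor is assumed to be a norm gradient. It would also be useful to bound $N_0$, and to classify the compressors that tolerate all covariances below a given condition number.

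## Appendix A: Theoretical Framework

Both methods have the form $x_{k+1}=x_k-\eta_kF(g_{1,k},\dots,g_{N,k})$, with $|F|\le G$ for a constant $G$ independent of $N$. Define the drift

$$H(g):=\mathbb E\,F(g+Z_1,\dots,g+Z_N).$$

It is continuous, because $F$ is bounded and translation is continuous in $L^1$. Throughout, $W\sim\mathcal N(0,I_d)$. We write $\Omega$ for the set of continuity points of $\mathcal C$. Its complement is null, and it is invariant under nonzero scalings.

### A.1 Technical Results

The first lemma is a standard stochastic approximation argument.

**Lemma A.1.**

1. *If $\inf_{|g|\ge\varepsilon}\langle g,H(g)\rangle>0$ for every $\varepsilon>0$, then $\nabla f(x_k)\to0$ almost surely whenever $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.*
2. *If $\langle g,H(g)\rangle<0$ for some $g$, then the method is trapped.*

*Proof.* (1) Put $g_k=\nabla f(x_k)$. Smoothness gives

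$$\sum_k\eta_k\,\mathbb E\langle g_k,H(g_k)\rangle\le S_0+\frac{LG^2}2\sum_k\eta_k^2<\infty .$$

Fix $\varepsilon>0$. Almost surely $\sum_k\eta_k\mathbf 1_{|g_k|\ge\varepsilon}<\infty$, so $|g_j|<\varepsilon$ infinitely often. If $j\le k$ is the last such index up to time $k$, then

$$|g_k|\le\varepsilon+LG\Big(\eta_j+\sum_{l>j}\eta_l\mathbf 1_{|g_l|\ge\varepsilon}\Big).$$

As $k\to\infty$ we have $j\to\infty$, so $\limsup_k|g_k|\le\varepsilon$.

(2) Let $v=g/|g|$ and $a(s)=\langle v,H(sv)\rangle$. By continuity, $a\le0$ on some interval $[r,r+3\delta]$ with $r,\delta>0$. On $f_v$, the variable $s_k=\langle v,x_k\rangle$ satisfies

$$s_{k+1}=s_k-\eta_ka(s_k)+M_{k+1}-M_k,$$

where $M$ is a martingale with $M_0=0$ and $\mathbb EM_k^2\le G^2\sum_j\eta_j^2$. Take $s_0=r+3\delta$ and $c=G^2/\delta^2$. We may assume $c\sum\eta_k^2<1$, so that every step is shorter than $\delta$.

By Doob's inequality, $\sup_k|M_k|\le\delta$ with probability at least $1-c\sum\eta_k^2$. On this event, suppose that $\tau$ is the first time with $s_\tau<r$. Let $j<\tau$ be the last time with $s_j\ge r+3\delta$. Then $s_{j+1}\ge r+2\delta$, and $a(s_l)\le0$ for $j<l<\tau$. Hence $s_\tau\ge s_{j+1}-2\delta\ge r$, a contradiction. ∎

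The next bound is of the type used by Armacki et al. (2025) for coordinate-wise and radial maps.

**Lemma A.2.** *Let $\mathcal C$ be a norm gradient, let $Z$ be admissible, and put $h(g)=\mathbb E\,\mathcal C(g+Z)$ and $m(g)=\min(|g|^2,|g|)$. There are $c_1,c_2>0$ such that*

$$\langle g,h(g)\rangle\ge c_1m(g),\qquad|h(g)|^2\le c_2m(g).$$

*Proof.* Let $\rho$ be the density of $Z$. The map $h$ is bounded, odd and Lipschitz, the last because $\nabla\rho\in L^1$. This gives the second bound.

For the first, choose $\alpha,\beta>0$ with $\alpha|y|\le\|y\|\le\beta|y|$. Fix a unit vector $\theta$. For $z\perp\theta$, let $p_z$ be the right derivative of the convex function $s\mapsto\|z+s\theta\|$. By symmetry of $Z$ and oddness of $\mathcal C$,

$$2\langle\theta,h(t\theta)\rangle=\int_{\theta^\perp}\int_{\mathbb R}\big(p_z(s+t)-p_z(s-t)\big)\rho(z+s\theta)\,ds\,dz .$$

For $t\ge0$ the integrand is nonnegative and nondecreasing in $t$. If $|z|\le\alpha/(4\beta)$, then $p_z(1)\ge\|z+\theta\|-\|z\|\ge\alpha/2$, and likewise $p_z(-1)\le-\alpha/2$. For such $z$ and $0\le t\le1$,

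$$\int_{-2}^2\big(p_z(s+t)-p_z(s-t)\big)ds=\int_{2-t}^{2+t}p_z-\int_{-2-t}^{-2+t}p_z\ge2\alpha t .$$

Since $\rho$ has a positive lower bound on the ball of radius $3$, we get $\langle\theta,h(t\theta)\rangle\ge c_1\min(t,1)$, uniformly in $\theta$. ∎

For a scale-free compressor $\mathcal C$ and $Z\sim\mathcal N(0,\Sigma)$, define

$$J(\Sigma):=\nabla_g\,\mathbb E\,\mathcal C(g+Z)\big|_{g=0}=\mathbb E[\mathcal C(Z)Z^\top]\Sigma^{-1},\qquad\Gamma(\Sigma):=\mathbb E[\mathcal C(Z)\mathcal C(Z)^\top]\succ0 .$$

Scale invariance gives, for $r>0$,

$$J(r^2\Sigma)=J(\Sigma)/r,\qquad\Gamma(r^2\Sigma)=\Gamma(\Sigma).\tag{4}$$

Let $\mathcal J$ be the closed convex cone generated by all $J(\Sigma)$. The next lemma explains why Gaussian noise is a complete test: $\mathcal J$ contains every local average of the derivative of $\mathcal C$.

**Lemma A.3.** *For every nonnegative $\varphi\in C_c^\infty(\mathbb R^d)$, the matrix $J_\varphi:=-\int\mathcal C(y)\nabla\varphi(y)^\top dy$ belongs to $\mathcal J$.*

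*Proof.* We may assume that $\varphi$ is the density of a random vector $Y$. The map $q(x)=\mathbb E\,\mathcal C(Y+x)$ is smooth and bounded, has bounded derivatives, and satisfies $\nabla q(0)=J_\varphi$. For $s>0$ put

$$Q(s):=\mathbb E\,\nabla q(sW)=s^{-1}\mathbb E[q(sW)W^\top].$$

The first expression gives $Q(s)=J_\varphi+O(s)$, and the second gives $Q(s)=O(1/s)$.

Let $\xi\sim\mathcal N(0,1)$, with $\xi,Y,W$ independent. We differentiate $g\mapsto\mathbb E\,\mathcal C(g+\xi Y+\varepsilon W)$ at $0$ in two ways. Given $Y$, the noise is $\mathcal N(0,YY^\top+\varepsilon^2I)$. Given $\xi$, scale invariance turns the expectation into $\operatorname{sign}(\xi)\,\mathbb E_W\,q\big((g+\varepsilon W)/\xi\big)$. Both conditional derivatives are uniformly $O(1/\varepsilon)$, so they can be averaged. This yields

$$\mathbb E\,J(YY^\top+\varepsilon^2I)=\sqrt{\frac2\pi}\int_0^\infty e^{-t^2/2}\,Q(\varepsilon/t)\,\frac{dt}t=\sqrt{\frac2\pi}\,\log(1/\varepsilon)\,J_\varphi+O(1).$$

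In the last step we used $Q(\varepsilon/t)=O(t/\varepsilon)$ for $t<\varepsilon$, and $Q(\varepsilon/t)=J_\varphi+O(\varepsilon/t)$ for $t\ge\varepsilon$. The left side lies in $\mathcal J$. Divide by $\log(1/\varepsilon)$ and let $\varepsilon\to0$. ∎

**Lemma A.4.** *If $\langle v,J(\Sigma)v\rangle\ge0$ for all $v$ and all $\Sigma\succ0$, then $\mathcal C$ is a norm gradient.*

*Proof.* For a nonnegative mollifier $\varphi$, the Jacobian of $\mathcal C*\varphi$ at $y$ is $J_{\varphi(y-\cdot)}$. By Lemma A.3 its quadratic form is nonnegative, so $\mathcal C*\varphi$ is a monotone map. Shrinking the mollifier gives

$$\langle\mathcal C(y)-\mathcal C(y'),y-y'\rangle\ge0\qquad(y,y'\in\Omega).$$

Replace $y'$ by $ty'$ and let $t\downarrow0$ to obtain

$$\langle\mathcal C(y),y\rangle\ge\langle\mathcal C(y'),y\rangle\qquad(y,y'\in\Omega).\tag{5}$$

By Definition 3.1, $\|y\|:=\sup_{y'\in\Omega}\langle\mathcal C(y'),y\rangle$ is a norm. By (5), $\mathcal C(y)$ is a subgradient of this norm at each $y\in\Omega$. A norm is differentiable almost everywhere, which proves the claim. ∎

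### A.2 Limitations

We consider deterministic compressors without momentum or memory, a loss shared by all agents, and additive symmetric noise. Error feedback and unbiased random compression of the broadcast are outside Theorem 3.5.

The negative results are worst-case statements. The covariances they produce may be badly conditioned, and the constants in Theorem 3.4 may depend on $d$. We report no experiments and make no claim about how often these failures occur in training.

## Appendix B: Compression at the Agents

**Proof of Theorem 3.3.** If $\mathcal C$ is a norm gradient, apply Lemma A.2 to each agent and then Lemma A.1(1).

Otherwise, Lemma A.4 gives $\Sigma$ and a unit vector $v$ with $\langle v,J(\Sigma)v\rangle<0$. Under this noise, $H(tv)=tJ(\Sigma)v+o(t)$ for every $N$, so Lemma A.1(2) applies. ∎

**Proof of Theorem 3.4.** (1) Write $g_k=\nabla f(x_k)$. Given $x_k$, the averaged message has mean $h(g_k/\sigma)$ and second moment at most $|h(g_k/\sigma)|^2+G^2/N$. Smoothness and Lemma A.2 give

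$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\eta\Big(c_1\sigma-\frac{L\eta c_2}2\Big)\mathbb E\,m(g_k/\sigma)+\frac{L\eta^2G^2}{2N}.$$

Take $\eta\le c_1\sigma/(c_2L)$, sum over $k$, and use $\sigma^2m(g/\sigma)=\min(|g|^2,\sigma|g|)$.

(2) Take $Z\sim\mathcal N(0,\Sigma)$ and $v$ as in the previous proof. Dividing $x_k$ and $\eta$ by $\sigma$, we may assume $\sigma=1$.

Let $a(s)$ and $b(s)$ be the mean and variance of $\langle v,\mathcal C(sv+Z)\rangle$. The function $a$ is smooth and Lipschitz, with $a(0)=0$ and $a'(0)<0$. The function $b$ is continuous, with $b\le G^2$ and $b(0)>0$. Choose $r,\alpha,\beta>0$ such that

$$-s\,a(s)\ge\alpha s^2\quad\text{and}\quad b(s)\ge\beta\qquad\text{for }|s|\le r.$$

Given $s_k=\langle v,x_k\rangle=s$, the next increment has mean $-\eta a(s)$, second moment $\eta^2\big(a(s)^2+b(s)/N\big)$, and size at most $\eta G$. Set

$$\theta=2G^2/\alpha,\qquad\delta=\theta\eta/N,\qquad V(s)=\log(\delta+s^2),\qquad t=s^2/\delta .$$

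For fixed $N$ and $\eta\to0$, Taylor's formula gives, uniformly in $s$,

$$\frac{\mathbb E[V(s_{k+1})\mid s_k=s]-V(s)}\eta=-\frac{2s\,a(s)}{\delta+s^2}+\frac{b(s)}\theta\,\frac{1-t}{(1+t)^2}+O(\sqrt\eta).$$

Indeed, $V'''=O(\delta^{-3/2})$, and the term containing $a(s)^2=O(s^2)$ contributes $O(\eta)$. We bound the sum of the two main terms from below.

- If $|s|\le r$ and $t\ge1$, it is at least $\alpha-G^2/\theta=\alpha/2$.
- If $|s|\le r$ and $t\le1$, it is at least $\alpha t+\beta(1-t)/(4\theta)$.
- If $|s|>r$, it is at least $-\kappa'$, where $\kappa':=2G/r+\alpha/2$.

In the first two cases it is thus at least $\kappa:=\min\big(\alpha/2,\beta/(4\theta)\big)$. Neither $\kappa$ nor $\kappa'$ depends on $N$ or $\eta$.

Since $|s_K|\le|s_0|+K\eta G$, we have $\mathbb EV(s_K)/K\to0$. Summing over $k$ gives

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb P(|s_k|>r)\ge\frac\kappa{\kappa+\kappa'}-O(\sqrt\eta).$$

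For $\eta\le\bar\eta_N$ small enough, the claim follows with $c=\min(r^2,r)\,\kappa/(2\kappa+2\kappa')$. ∎

## Appendix C: Compression at the Agents and the Server

### C.1 Majority Vote Is Resilient

**Proof of Theorem 3.5(1).** Let $a_j$ be the columns of $A$, and put

$$m_j(t)=\mathbb E\operatorname{sign}\Big(\sum_i\operatorname{sign}\big(t+\langle a_j,Z_i\rangle\big)\Big).$$

This function is odd and nondecreasing. It is positive for $t>0$: with positive probability all $\langle a_j,Z_i\rangle$ lie in $(-t,0)$, and then the shift by $t$ reverses the vote. Since

$$\langle g,H(g)\rangle=\sum_j|\langle a_j,g\rangle|\;m_j\big(|\langle a_j,g\rangle|\big)$$

and $A$ is invertible, Lemma A.1(1) applies. ∎

### C.2 The Limit of Many Agents

Let $\mathcal G$ be the set of nonempty finite sums of the matrices $\Gamma(\Sigma)$ with positive coefficients. For $\Gamma\succ0$ define

$$\mathcal D_\Gamma(s):=\mathbb E\,\mathcal D(s+\Gamma^{1/2}W).$$

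This map is smooth and odd in $s$, and jointly continuous in $(\Gamma,s)$.

**Lemma C.1.** *Either the conclusion of Theorem 3.5(2) holds, or*

$$\langle g,\mathcal D_\Gamma(Jg)\rangle\ge0\qquad\text{for all }g\in\mathbb R^d,\ J\in\mathcal J,\ \Gamma\in\mathcal G.\tag{6}$$

*Proof.* Suppose that (6) fails at $(g,J,\Gamma)$. By continuity, we may assume that

$$J=\sum_l\alpha_lJ(\Sigma_l),\qquad\Gamma=\sum_l\beta_l\Gamma(\Sigma_l),$$

over a common finite list, with all $\alpha_l,\beta_l>0$. Since $\mathcal D_{t^2\Gamma}(ts)=\mathcal D_\Gamma(s)$ for $t>0$, we may also assume $\sum_l\beta_l=1$. Let

$$\pi=\sum_l\beta_l\,\mathcal N\big(0,(\beta_l/\alpha_l)^2\Sigma_l\big).$$

By (4), for $Z\sim\pi$ the map $y\mapsto\mathbb E\,\mathcal C(y+Z)$ has Jacobian $J$ at $0$, and $\mathcal C(Z)$ has mean zero and covariance $\Gamma$. For independent $Z_i\sim\pi$, the central limit theorem for bounded triangular arrays gives

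$$\frac1{\sqrt N}\sum_{i=1}^N\mathcal C\Big(\frac g{\sqrt N}+Z_i\Big)\ \Longrightarrow\ \mathcal N(Jg,\Gamma).$$

The map $\mathcal D$ is scale-free, bounded and almost everywhere continuous. So the drift with $N$ agents satisfies $H(g/\sqrt N)\to\mathcal D_\Gamma(Jg)$. Thus $\langle g,H(g/\sqrt N)\rangle<0$ for all large $N$, and Lemma A.1(2) applies.

Finally, this drift is an average of the drifts obtained by assigning one Gaussian component to each agent. At least one assignment gives a negative inner product, and the method is trapped under it as well. ∎

### C.3 Rigidity

In the next two lemmas, $\mathcal C=\nabla\|\cdot\|$ almost everywhere, condition (6) holds, and $n$ is an extreme point of the unit ball $\{\|y\|\le1\}$. The first proof uses a determinant maximization in the style of Lewis (1979).

**Lemma C.2.** *For all $s\in\mathbb R^d$ and $\Gamma\in\mathcal G$, we have $\langle n,s\rangle\,\langle n,\mathcal D_\Gamma(s)\rangle\ge0$.*

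*Proof.* We construct matrices in $\mathcal J$ whose inverses, after rescaling, tend to $nn^\top$.

Let $\varphi(w)$ be proportional to $\exp\big(-1/(1-|w|^2)\big)$ for $|w|<1$, and zero elsewhere. Then $-\nabla\varphi(w)=w\rho(w)$ with $\rho$ radial and positive on the open unit ball. Normalize $\varphi$ so that $\rho$ is the density of a random vector $U$. For $d\times d$ matrices $T$, define

$$\Psi(T):=\mathbb E\|n+TU\|.$$

By symmetry of $U$, we have $\Psi(T)\ge\mathbb E\|TU\|\ge c|T|_{\rm op}$ for some $c>0$. Hence, for $\varepsilon>0$, the function $\Psi(T)-\varepsilon\log|\det T|$ has an invertible minimizer $T=T_\varepsilon$. The norm is Lipschitz and almost surely differentiable at $n+TU$, so the first-order condition reads

$$\mathbb E[\mathcal C(n+TU)U^\top]=\varepsilon T^{-\top}.$$

Put $\varphi_T(y)=\varphi\big(T^{-1}(y-n)\big)/|\det T|$. A change of variables and Lemma A.3 give

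$$J_\varepsilon:=J_{\varphi_T}=\mathbb E[\mathcal C(n+TU)U^\top]\,T^{-1}=\varepsilon(TT^\top)^{-1}\in\mathcal J.\tag{7}$$

*The matrices $T_\varepsilon$ stay away from zero.* The distributional Hessian of the norm has the form $S(y)\,\mu(dy)$, where $\mu$ is a Radon measure and $S(y)\succeq0$. Euler's identity for the scale-free map $\mathcal C$ gives $S(y)y=0$ for $\mu$-almost every $y$. For such $y=n+Tw$ with $|w|\le1$,

$$n^\top S(y)n=(Tw)^\top S(y)(Tw)\le\operatorname{Tr}\big(T^\top S(y)T\big).$$

Integrating against $\varphi_T\,d\mu$ gives $n^\top J_\varepsilon n\le\operatorname{Tr}(T^\top J_\varepsilon T)=\varepsilon d$. By (7), $|T_\varepsilon|_{\rm op}^2\ge|n|^2/d$.

*Their limit points have range $\mathbb Rn$.* Comparing with the matrix $\varepsilon I$ gives, as $\varepsilon\to0$,

$$\Psi(T_\varepsilon)-\varepsilon\log|\det T_\varepsilon|\le1+o(1).$$

Since $\log|\det T|\le d|T|_{\rm op}$, the matrices $T_\varepsilon$ stay bounded. Along a subsequence they converge to some $T_0\ne0$ with $\Psi(T_0)\le1$.

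We always have $\|n+z\|+\|n-z\|\ge2$. Therefore equality holds for every $z=T_0w$ with $|w|<1$. For small such $z$, the point $n$ is then a proper convex combination of the unit vectors $(n\pm z)/\|n\pm z\|$. As $n$ is extreme, $z$ is parallel to $n$. Thus $T_0T_0^\top$ is a positive multiple of $nn^\top$.

Now apply (6) with $J=J_\varepsilon$ and $g=T_\varepsilon T_\varepsilon^\top s/\varepsilon$. This gives $\langle T_\varepsilon T_\varepsilon^\top s,\mathcal D_\Gamma(s)\rangle\ge0$, and the claim follows in the limit. ∎

**Lemma C.3.** *There is $\lambda_n>0$ such that $\langle n,\mathcal D(s)\rangle=\lambda_n\operatorname{sign}\langle n,s\rangle$ for almost every $s$.*

*Proof.* Put $u=\langle n,\mathcal D\rangle$. By Lemma C.2 and continuity,

$$\mathbb E\,u(s+\Gamma^{1/2}W)=0\qquad(s\perp n,\ \Gamma\in\mathcal G).\tag{8}$$

*Step 1: each covariance gives a reflection symmetry.* Fix $\Gamma\in\mathcal G$ and let $b=\Gamma n/\langle n,\Gamma n\rangle$. For $t>0$, a vector $X\sim\mathcal N(0,t\Gamma)$ splits as $X'+\langle n,X\rangle b$. Here $X'$ is a nondegenerate Gaussian on $n^\perp$, independent of $\langle n,X\rangle$.

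Apply (8) to $t\Gamma\in\mathcal G$. Convolution with a nondegenerate Gaussian is injective on bounded functions, since its Fourier transform has no zeros. So for almost every $s'\in n^\perp$,

$$\int_0^\infty\big(u(s'+\tau b)+u(s'-\tau b)\big)\exp\Big(-\frac{\tau^2}{2t\langle n,\Gamma n\rangle}\Big)d\tau=0 .$$

Outside a single null set of $s'$, this holds for all rational $t>0$, and hence for all $t>0$. Uniqueness of the Laplace transform, in the variable $\tau^2$, gives

$$u\circ R_b=-u\quad\text{almost everywhere},\qquad R_bs:=s-2\langle n,s\rangle b .$$

*Step 2: these reflections form a large family.* The set

$$\mathcal R=\{\Gamma n/\langle n,\Gamma n\rangle:\Gamma\in\mathcal G\}$$

is a convex subset of the hyperplane $\langle n,\cdot\rangle=1$. We claim that it has interior points in this hyperplane.

Otherwise it does not span $\mathbb R^d$, and some $z\ne0$ satisfies $\langle z,\Gamma(\Sigma)n\rangle=0$ for all $\Sigma$. Take $\Sigma=yy^\top+\varepsilon^2I$ with $y\in\Omega$, and let $\varepsilon\to0$. Then

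$$\langle z,\mathcal C(y)\rangle\,\langle n,\mathcal C(y)\rangle=0 .$$

For almost every $y$ near $n$, we have $\langle n,\mathcal C(y)\rangle\ge\|y\|-\|y-n\|>0$. So the derivative of the norm in direction $z$ vanishes almost everywhere near $n$. Thus $\|n\pm tz\|=1$ for small $t$, contradicting extremality.

*Step 3: pairs of reflections generate all shears.* For $b,b'\in\mathcal R$,

$$R_bR_{b'}s=s+2\langle n,s\rangle(b-b').$$

The vectors $w\in n^\perp$ for which $u(s+\langle n,s\rangle w)=u(s)$ almost everywhere form an additive group. By Steps 1 and 2, this group contains a neighborhood of $0$ in $n^\perp$, so it equals $n^\perp$.

By Fubini's theorem, $u$ is almost everywhere constant on some hyperplane $\langle n,s\rangle=\tau\ne0$. Since $\mathcal D$ is scale-free, $u=\lambda_n\operatorname{sign}\langle n,\cdot\rangle$ almost everywhere. Definition 3.1(2) gives $\lambda_n\ne0$, and Lemma C.2 gives $\lambda_n\ge0$. ∎

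**Proof of Theorem 3.5(2).** By Lemma C.1, it suffices to show that (6) implies (3) almost everywhere.

First we reduce to the case where $\mathcal C$ is a norm gradient. Suppose that $\mathcal D$ is one. Fix $\Gamma\in\mathcal G$ and let $M=\nabla\mathcal D_\Gamma(0)$. Lemma A.2 gives $\langle v,Mv\rangle\ge c_1|v|^2$, so $M$ is invertible. Letting $g\to0$ along rays in (6) gives $\langle v,MJ(\Sigma)v\rangle\ge0$ for all $v$ and $\Sigma$. By Lemma A.4, $M\mathcal C$ is a norm gradient. Replacing $(\mathcal C,\mathcal D)$ by $(M\mathcal C,\mathcal D\circ M^{-1})$ changes neither condition (6) nor the property of having the form (3).

So let $\mathcal C=\nabla\|\cdot\|$. Let $n_1,\dots,n_p$ be pairwise non-parallel extreme points of the unit ball, and suppose that $\sum_lc_ln_l=0$. Lemma C.3 gives

$$\sum_lc_l\lambda_{n_l}\operatorname{sign}\langle n_l,s\rangle=0\quad\text{almost everywhere}.$$

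Crossing $n_l^\perp$ at a point that lies on none of the other hyperplanes shows that $c_l=0$. Hence the extreme points, taken up to sign, are linearly independent. The ball is their convex hull, so they are exactly $\pm n_1,\dots,\pm n_d$ for a basis $n_1,\dots,n_d$.

Let $E$ have these vectors as columns, and set $B=E^{-\top}$ and $\Lambda=\operatorname{diag}(\lambda_{n_l})$. Then $\|y\|=\|B^\top y\|_1$, so $\mathcal C(y)=B\operatorname{sign}(B^\top y)$ almost everywhere. Lemma C.3 reads $E^\top\mathcal D(s)=\Lambda\operatorname{sign}(E^\top s)$, that is,

$$\mathcal D(s)=B\Lambda\operatorname{sign}(B^{-1}s).$$

Since $\Lambda$ has a positive diagonal, (3) holds almost everywhere with $A=B\Lambda$. ∎

## Appendix D: Proofs for Section 4

**Proof of Corollary 4.1.** The maps in the table are, in order, the gradients of the $\ell_1$ norm, the Euclidean norm, the nuclear norm, $\|\operatorname{Top}_ky\|_1$ and $|\operatorname{Top}_ky|$. Theorem 3.3 gives the middle column.

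A norm gradient of the form $B\operatorname{sign}(A^\top y)$ belongs to the norm $\|B^\top y\|_1$, whose unit ball has $2d$ extreme points. The Euclidean and nuclear balls have infinitely many. For the last two norms, all $2^d>2d$ sign vectors are extreme once rescaled to norm one. Indeed, let $n$ be the rescaled all-ones vector. If $n\pm z$ lie in the ball, then $z$ sums to zero over every set of $k$ coordinates, which forces $z=0$ because $k<d$. Theorem 3.5 now gives the last column.

For item 1, a norm gradient satisfies (5) almost everywhere, and hence at all continuity points. Take $y$ with distinct nonzero magnitudes, and $y'=\operatorname{Top}_ky$. Both are continuity points of $\mathcal C(y)=\operatorname{Top}_k(y/|y|)$, but

$$\langle\mathcal C(y),y\rangle=|y'|^2/|y|<|y'|=\langle\mathcal C(y'),y\rangle .$$

So Theorem 3.3(2) applies.

For item 2, almost every matrix has full rank and a polar factor without zero entries. Thus $\mathcal C=\operatorname{sign}\circ\operatorname{polar}$ is almost everywhere continuous. It commutes with sign changes of rows and columns, and these isolate each entry in a linear relation. Hence Definition 3.1(2) holds.

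Two orthogonal rows or columns cannot both have only positive entries. So $\mathcal C$ almost everywhere takes values among the $2^d$ sign matrices, but omits the all-ones matrix. A compressor of the form (3) takes $2^d$ distinct values, each on a set of positive measure. Since $\mathcal D$ is a norm gradient, Theorem 3.5(2) applies. ∎

**Proof of Proposition 4.2.** For method (1), choose $g$ and a Gaussian $Z$ with $\langle g,\mathbb E\,\mathcal C_\infty(g+Z)\rangle<0$. By dominated convergence, $\langle tg,\mathbb E\,\mathcal C(tg+tZ)\rangle<0$ for large $t$. Lemma A.1(2) applies with noise $tZ$.

For method (2), condition (6) fails for $(\mathcal C_\infty,\mathcal D)$. Take $g,J,\Gamma,\pi$ as in the proof of Lemma C.1. Let $J_t$ and $\Gamma_t$ be the Jacobian and covariance associated with the map $y\mapsto\mathcal C(ty)$ under $\pi$. Dominated convergence gives $J_t\to J$ and $\Gamma_t\to\Gamma$. So for some large $t$, we have $\Gamma_t\succ0$ and $\langle g,\mathcal D_{\Gamma_t}(J_tg)\rangle<0$.

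The rest of the proof of Lemma C.1 uses only that the agents' map is bounded and odd. It therefore applies to $\mathcal C$, with noise $tZ$ for $Z\sim\pi$ and gradient $tg/\sqrt N$. ∎
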